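\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\buf}{\mathrm{buf}}

\begin{document}

\title{Deadline-Constrained Flows on Shared Directed Links: A $\Theta(\log N/\log\log\log N)$ Capacity Threshold under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Deadline-Constrained Flow Scheduling and Routing problem of Wang et al., every flow needs one path and a time-varying rate that delivers its data on time, and energy is to be minimized. Their algorithm may exceed the link capacity. We determine how large an excess is unavoidable in polynomial time. For feasible instances of size $N$ on directed networks whose links can be shared, the answer is a factor of $\Theta(\log N/\log\log\log N)$, assuming the randomized Exponential Time Hypothesis (ETH). Deadlines thus make routing strictly harder than static routing, whose threshold is $\Theta(\log N/\log\log N)$. For undirected series-parallel networks we prove a lower bound of $\Omega(\log N/(\log\log N)^2)$ under ETH. Both lower bounds allow the algorithm unlimited buffers. If a feasible schedule is supplied with the input, they still apply to every algorithm with energy ratio $N^{1-\eta}$, for fixed $\eta>0$. Our matching algorithm has a constant energy ratio when links have no idle power.
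\end{abstract}

\section{Introduction}

Many transfers in a data center are useful only if they finish on time, and a link draws less power when it runs slowly. Wang et al.~\cite{Wang} combined these two facts in the Deadline-Constrained Flow Scheduling and Routing (DCFSR) problem. Each of $n$ flows has a size, a release time and a deadline, and must follow a single path of identical links. They proved that the problem is strongly NP-hard and excluded energy ratios below a constant smaller than $3/2$. They also proposed an algorithm, \textbf{Random-Schedule}, with a stated energy ratio that is polynomial in $n$ and in a parameter $\lambda$ measuring the spread of time scales, up to a polylogarithmic factor in the largest flow density.

This algorithm does not enforce the maximum rate of a link. Its authors suggest repeating the random rounding until the capacities hold. We ask how close to the capacities any efficient algorithm can come, on instances that are known to be feasible.

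For static demands in directed networks the answer is classical. Randomized rounding exceeds capacities by a factor $O(\log N/\log\log N)$~\cite{RT}, and this is optimal unless NP has randomized quasi-polynomial algorithms~\cite{CGKT}. The same threshold governs the weighted completion time of single-path flows with release times and variable rates~\cite{JKR}. In undirected networks, the best published hardness factor that we know of is $(\log\log N)^{1-o(1)}$~\cite{AZ}. One might expect hard deadlines to leave these bounds unchanged. They do not, because a flow must commit to one path for its whole lifetime while remaining free to choose when to use it.

Our contributions are the following.

$\mathit{i})$ Under ETH, an excess of $\Omega(\log N/(\log\log N)^2)$ is unavoidable even on undirected series-parallel networks (Theorem~\ref{thm:undir}). $\mathit{ii})$ Under randomized ETH, an excess of $\Omega(\log N/\log\log\log N)$ is unavoidable on directed acyclic networks (Theorem~\ref{thm:dir}). $\mathit{iii})$ Under the same hypotheses, an algorithm whose excess is a small enough constant times these bounds cannot have an energy ratio polynomial in $n$ and $\lambda$, even if it is given a feasible schedule (Corollary~\ref{cor:energy}). $\mathit{iv})$ If flows may share links, an excess of $O(\log N/\log\log\log N)$ is achievable in randomized polynomial time on every network. The energy ratio is $O(1)$ without idle power and $O(n)$ with it (Theorem~\ref{thm:alg}).

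Section~\ref{sec:model} fixes the model. Sections~\ref{sec:undir} and~\ref{sec:dir} prove the lower bounds, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:rel} discusses earlier work and the ideas taken from it, and Section~\ref{sec:conc} concludes.

\section{The Model}
\label{sec:model}

\subsection{The Network and the Flows}

The network $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is directed or undirected, and every link has capacity $1$. Flow $i\in\{1,\dots,n\}$ must move an amount $w_i$ of data from its source to a different destination during its \emph{span} $S_i=[r_i,d_i]$. Its \emph{density} is $D_i=w_i/|S_i|$. The horizon is $[T_0,T_1]=[\min_i r_i,\max_i d_i]$. As in~\cite{Wang}, $\lambda$ is $T_1-T_0$ divided by the least distance between distinct endpoints of spans. We put $N=|\mathcal{V}|+|\mathcal{E}|+n$. Logarithms are binary.

\subsection{Schedules}

A \emph{schedule} gives flow $i$ a simple path $\mathcal{P}_i$ and, for each $e\in\mathcal{P}_i$, a rate function $s_{i,e}\ge0$ that vanishes outside $S_i$ and has integral $w_i$. Data cannot leave a node before it arrives. Thus, for every $t$, the amount
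\[
A_{i,e}(t)=\int_{T_0}^{t}s_{i,e}(t')\,dt'
\]
must be nonincreasing as $e$ moves along $\mathcal{P}_i$. Algorithms output step functions.

The load of a link is $x_e(t)=\sum_i s_{i,e}(t)$. The \emph{congestion} is the essential supremum of all loads, and a schedule is \emph{feasible} if its congestion is at most $1$. With $\mathcal{E}_a$ the set of used links, the energy is
\[
\Phi=\sigma(T_1-T_0)|\mathcal{E}_a|+\mu\sum_{e}\int x_e(t)^\alpha dt ,
\]
where $\sigma\ge0$ is the idle power, $\mu>0$, and $\alpha>1$ is a fixed rational. We use this formula for loads above $1$ as well.

Wang et al.\ consider both exclusive virtual circuits and links that queue the packets of several flows. We therefore distinguish three classes.

\begin{definition}
A general schedule is called \emph{buffered}. It is \emph{unbuffered} if each flow has the same rate function on all its links. It is a \emph{circuit schedule} if, in addition, no two flows transmit on a link at the same time. An instance is \emph{circuit-feasible} if it has a feasible circuit schedule.
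\end{definition}

Our lower bounds promise a circuit-feasible input and allow a buffered output, so they hold for all three classes. Our algorithm covers the first two.

\begin{example}
\label{ex:avr}
On one link, let flow $i$ have size $1$ and span $[0,i]$. Sending it during $[i-1,i]$ is feasible. \textbf{Random-Schedule} runs a link at the sum of the densities of its active flows, which exceeds $\ln n$ during $[0,1]$. Repeating the rounding does not change this.
\end{example}

We need one fact about buffers. For a subpath $R$ of $\mathcal{P}_i$ with first link $e^+$ and last link $e^-$, let $\buf_R(t)=A_{i,e^+}(t)-A_{i,e^-}(t)$.

\begin{lemma}
\label{lm:buf}
(a) Over any family of link-disjoint subpaths of $\mathcal{P}_i$, we have $\sum_R\buf_R(t)\le w_i$. (b) During $[t_1,t_2]$, flow $i$ sends on every link of $R$ at least the amount that it sends on $e^+$, minus $\buf_R(t_2)$.
\end{lemma}

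\begin{proof}
Both parts follow from monotonicity along the path. For (a), the sum is at most the total decrease of $A_{i,e}(t)$ along $\mathcal{P}_i$. For (b), $A_{i,e}(t_2)-A_{i,e}(t_1)\ge A_{i,e^-}(t_2)-A_{i,e^+}(t_1)$.
\end{proof}

\section{Hardness in Undirected Networks}
\label{sec:undir}

In both reductions, a path encodes a labeling of a two-prover game, and each time slot tests that labeling. A correct labeling lets a flow avoid all flows with shorter spans. Otherwise the flow meets them, and the loads from different time scales add up.

\subsection{Preliminaries}

ETH~\cite{IP} implies that 3SAT on $\nu$ variables has no deterministic algorithm with running time $2^{o(\nu)}$. Randomized ETH implies the same for algorithms with bounded error.

A \emph{game} consists of a biregular bipartite graph on $U\cup V$, an answer set $\Sigma$, and a \emph{projection} $\pi_{g,v}:\Sigma\to\{0,1\}^\kappa$ for every edge $(g,v)$. Elements of $U$ are \emph{questions}, and $\Gamma(v)\subseteq U$ is the neighborhood of $v$. Put $q=|\Sigma|$ and $d=|\Gamma(v)|$. A labeling $x:U\to\Sigma$ is \emph{perfect} if, for every $v$, the values $\pi_{g,v}(x(g))$ with $g\in\Gamma(v)$ coincide. The following game is due to Feige et al.~\cite{FHKS}.

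\begin{lemma}
\label{lm:game}
From a 3SAT formula on $\nu$ variables and $\varepsilon\le1/2$, one can build a game in time $\nu^{O(\log 1/\varepsilon)}$, with $q,d,2^\kappa\le\varepsilon^{-O(1)}$, that has these properties.

(a) If the formula is satisfiable, there are $q$ perfect labelings that give $q$ different answers to each question.

(b) Otherwise, for every labeling $x$, a uniform $v$ and independent uniform $g,g'\in\Gamma(v)$,
\[
\Pr[\pi_{g,v}(x(g))=\pi_{g',v}(x(g'))]\le\varepsilon .
\]
\end{lemma}

\begin{proof}
For some constant $\delta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a $\delta$ fraction of the edges monochromatic~\cite{FHKS}. Ask one prover for a proper coloring of the ends of a random edge, ask the other for the color of a random end, and accept if they agree. In the second case the value is at most $1-\delta/2$. By Raz's theorem~\cite{Raz}, the $r$-fold parallel repetition then has value $2^{-\Omega(r)}$, which is at most $\varepsilon$ for some $r=O(\log1/\varepsilon)$.

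Let $U$ and $V$ be the $r$-tuples of edges and of vertices. Then $q=6^r$, $d=5^r$ and $\kappa=2r$. Permuting the colors of a proper coloring separately in each coordinate gives (a). For (b), let the first prover use $x$, and let the second answer $v$ by $\pi_{g',v}(x(g'))$ for a random $g'\in\Gamma(v)$.
\end{proof}

\begin{definition}
A \emph{test} is a pair $\tau=(v,\varphi)$, where $v\in V$ and $\varphi:\mathbb{F}_2^\kappa\to\mathbb{F}_2$ is affine. The set of tests is $\T$. The test \emph{marks} $(g,a)$ if $g\in\Gamma(v)$ and $\varphi(\pi_{g,v}(a))=1$. For a labeling $x$, let $M_x(\tau)$ be twice the fraction of $g\in\Gamma(v)$ for which $(g,x(g))$ is marked.
\end{definition}

\begin{lemma}
\label{lm:test}
Let $\tau$ be uniform in $\T$. Every labeling has $\E M_x=1$. If $x$ is perfect, exactly half of the tests mark no pair $(g,x(g))$. If the formula is unsatisfiable, then every $x$ and every $s:\T\to[0,c]$ satisfy
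\[
\E[M_x s]\ge\E[s]-c\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
The values of a random affine function are uniform and pairwise independent. This gives the first two claims. It also shows that $\E M_x^2$ is $1$ plus the probability in Lemma~\ref{lm:game}(b). Hence $\E|M_x-1|\le\sqrt\varepsilon$, which gives the third.
\end{proof}

\subsection{The Construction}

Fix $h\ge2$. Take the game with $\varepsilon=1/(4h^4)$, and put $\rho=16|\T|$. Let $K_0$ be one link. The two-terminal network $K_j$ is built as follows.
\begin{itemize}
\item The \emph{stage} of a question $g$ consists of $q$ copies of $K_{j-1}$ in parallel. They are its \emph{tracks}, named $(g,a)$ for $a\in\Sigma$.
\item A \emph{round} consists of $|U|$ stages in series, one for each question.
\item A \emph{half} consists of $\rho$ rounds in series, and $K_j$ consists of two halves in series.
\end{itemize}

The network is $K_h$. The flows are created by the call $\mathrm{Fill}(K_h,[0,1])$. For a copy $K$ of $K_j$ and an interval $I$, the call $\mathrm{Fill}(K,I)$ does nothing if $j=0$. Otherwise it does two things.
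\begin{enumerate}
\item For each half of $K$, it creates $q^j$ flows between the terminals of that half, each with span $I$ and size $|I|/2$.
\item It cuts $I$ into equal \emph{slots} $I_\tau$, $\tau\in\T$. For every $\tau$, every round of $K$, and every track $K'$ of that round whose name is marked by $\tau$, it calls $\mathrm{Fill}(K',I_\tau)$.
\end{enumerate}
Each level of the recursion multiplies the numbers of links and calls by $\nu^{O(\log h)}$. The size and the construction time are therefore $\nu^{O(h\log h)}$.

\subsection{Hardness Results}

\begin{lemma}
\label{lm:uyes}
If the formula is satisfiable, the instance is circuit-feasible.
\end{lemma}

\begin{proof}
We schedule the flows of $\mathrm{Fill}(K,I)$ and its subcalls inside $K$, by induction on $j$. A track has $q^{j-1}$ link-disjoint paths between its terminals. In each half, let $q^{j-1}$ flows follow each labeling $x$ of Lemma~\ref{lm:game}(a), by taking track $(g,x(g))$ in every stage. All $q^j$ paths can be chosen link-disjoint.

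A flow transmits at rate $1$ in the slots whose tests mark no pair of its labeling. By Lemma~\ref{lm:test} this delivers $|I|/2$. During $I_\tau$ these flows leave all tracks marked by $\tau$ idle, so induction applies to the subcalls.
\end{proof}

\begin{lemma}
\label{lm:uno}
If the formula is unsatisfiable, every schedule has congestion greater than $h/4$.
\end{lemma}

\begin{proof}
A path \emph{traverses} a two-terminal subnetwork if some subpath inside that subnetwork joins its terminals. Every flow created by $\mathrm{Fill}(K,I)$ traverses a half of $K$. Indeed, one of its endpoints is the middle node of $K$ and the other is a terminal of $K$. Starting at the middle node, the path stays in one half until it reaches a terminal of $K$. Moreover, a path that traverses a round traverses exactly one track of each stage. It thus defines a labeling for that round.

Suppose that the congestion is at most $c=h/4$. We choose a link and an interval by a random descent from $(K_h,[0,1])$. In each step, choose uniformly a round of the current network, a test $\tau=(v,\varphi)$, a question $g\in\Gamma(v)$ and an answer $a$. Move to track $(g,a)$ of that round and to slot $\tau$ of the current interval. The step has \emph{weight} $2$ if $\tau$ marks $(g,a)$, and $0$ otherwise. Each weight has conditional mean $1$. So the product $\xi$ of the $h$ weights and the average load $X$ of the final link in the final interval satisfy
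\begin{equation}
\label{eq:descent}
\E[\xi X]\le c .
\end{equation}

Fix $j\ge1$, and condition on first $h-j$ steps of positive weight. They lead to a pair $(K,I_0)$ on which Fill was called. Let $f$ be one of the $2q^j$ flows that this call creates directly, and fix a half of $K$ that $f$ traverses. With probability $q^{-j}/2$, the descent enters this half and takes the track of $f$ in all remaining steps. Condition on this event too. The first round is now uniform in the half. The later rounds, the tests and the questions keep their distributions, and each weight still has conditional mean $1$.

Number the remaining steps $k=1,\dots,j$. Let $R_k$, $I_k$ and $\xi_k$ be their rounds, slots and weights. Let $e_k$ be the first link of $f$ in $R_k$, and let $e_{j+1}$ be the final link. Write $y(e,I)$ for the average rate of $f$ on $e$ during $I$, and put
\[
Y_k=\E[\xi_1\cdots\xi_{k-1}\,y(e_k,I_{k-1})].
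\]
Then $Y_1=1/2$. Lemma~\ref{lm:test}, applied to the labeling of $f$ in $R_k$, gives
\[
\E[\xi_1\cdots\xi_k\,y(e_k,I_k)]\ge Y_k-c\sqrt\varepsilon .
\]

The link $e_{k+1}$ also lies in $R_k$. By Lemma~\ref{lm:buf}(b), replacing $e_k$ by $e_{k+1}$ lowers $y(\cdot,I_k)$ by at most $\buf_{R_k}(t_k)/|I_k|$, where $t_k$ is the right end of $I_k$. Given the tests, $t_k$ is fixed. The possible rounds $R_k$ are link-disjoint, and each has conditional probability at most $\rho^{-k}$. Hence $\E\,\buf_{R_k}(t_k)\le\rho^{-k}|I_0|/2$ by Lemma~\ref{lm:buf}(a). Since $\xi_1\cdots\xi_k\le2^k$ and $|I_k|=|I_0||\T|^{-k}$, we obtain
\[
Y_{k+1}\ge Y_k-c\sqrt\varepsilon-\tfrac12\,8^{-k}.
\]
Therefore $Y_{j+1}\ge\frac12-\frac18-\frac1{14}>\frac14$.

Together, the $2q^j$ flows contribute more than $2q^j\cdot(q^{-j}/2)\cdot\frac14=\frac14$. The product of the first $h-j$ weights has mean $1$, so level $j$ contributes more than $1/4$ to $\E[\xi X]$. Summing over $j$ contradicts~\eqref{eq:descent}.
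\end{proof}

\begin{theorem}
\label{thm:undir}
Consider deterministic polynomial-time algorithms that output a schedule for every circuit-feasible instance on an undirected series-parallel network. Unless P$=$NP, none guarantees constant congestion. There is a constant $\gamma>0$ such that, under ETH, none guarantees congestion at most $\gamma\log N/(\log\log N)^2$ for all large $N$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:uyes} and~\ref{lm:uno}, a guarantee of $h/4$ decides the formula. For constant $h$ the reduction is polynomial. For $h=\lceil\sqrt\nu\rceil$, its size and time are at most some $N_0$ with $\log N_0=\Theta(h\log^2\nu)=o(\nu)$. Then $h=\Theta(\log N_0/(\log\log N_0)^2)$.
\end{proof}

\section{Hardness in Directed Networks}
\label{sec:dir}

So far each time scale has added a constant to the load. We now make it add $\Omega(u)$, while multiplying the size by only $u^{O(u)}$. To do so we let $u$ flows of the same scale meet on a link whenever their answers are inconsistent.

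This is affordable only for a game with $u^{O(1)}$ answers. However, a flow can defeat so weak a game by transmitting very fast in a few slots. A second, stronger game prevents this. It is applied to each time scale separately, so its larger answer set costs little.

\subsection{The Construction}

Let $\nu$ be large, and put
\[
u=\lceil\log^2\nu\rceil,\qquad h=\lceil\sqrt\nu\rceil,\qquad c=hu/16 .
\]
Build two games from the formula. The first has $\varepsilon=(32u)^{-2}$ and test set $\T$, and we identify $U$ with the integers modulo $|U|$. The second has $\varepsilon'=(2hu)^{-2}$, and its objects carry primes. Note that $q,d\le u^{O(1)}$, while $|U|$, $|\T|$, $|U'|$, $|V'|$, $q'$ and $d'$ are $2^{O(u)}$.

\emph{Time and classes.} Cut $[0,1]$ into equal \emph{atoms} $t=(\tau_1,\dots,\tau_h)\in\T^h$, in lexicographic order, and write $\tau_j=(v_j,\varphi_j)$. For $1\le j\le h$, the \emph{window} $\omega_j(t)$, of level $j$, is the union of the atoms that begin with $\tau_1,\dots,\tau_{j-1}$.

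A \emph{class} is a triple $(\omega,b,m)$, where $\omega$ is a window, $b\in U$ and $m\in U'$. Number the classes $1,\dots,F$. A \emph{round} consists of a stage $*$ followed by one stage for each $\beta\in U$. Class $(\omega,b,m)$ answers question $m$ of the second game in stage $*$. It answers question $b+\beta$ of the first game in stage $\beta$.

\begin{definition}
A \emph{group} for a stage is a possibly empty set of (class, answer) pairs, with distinct classes, of the following form.

For stage $*$, there are at most $h$ pairs. Their classes share $\omega$ and $b$, and their questions lie in one neighborhood $\Gamma'(v')$. Their answers have pairwise distinct projections to $v'$.

For stage $\beta$, there is an atom $t$ such that the group is a union of $h$ sets of at most $u$ pairs each. In the $j$th set, the classes are $(\omega_j(t),g-\beta,m_j)$, with a common $m_j$ and with $g\in\Gamma(v_j)$. Each answer $a$ in this set has $(g,a)$ marked by $\tau_j$, and these answers have pairwise distinct projections to $v_j$.
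\end{definition}

The number of groups for a stage is at most
\[
Q=F|V'|(d'q'+1)^h+\bigl(|\T||U'|(dq+1)^u\bigr)^h .
\]
Put $\rho=16|\T|^h$ and
\begin{align*}
H&=(|U|+1)\ln\max(q,q')+|\T|^h\ln(32c+1),\\
L&=\lceil(FH+2)Qhu\rceil .
\end{align*}

\emph{Junctions and flows.} The network has $\rho$ successive rounds, and each stage has $L$ \emph{layers}. Number all layers $1,\dots,\Lambda$ in order. Let $Z$ be the set of pairs of integers modulo $\Lambda F^2$. A \emph{junction} is a pair $(\ell,z)$ of a layer and an element of $Z$.

For every class $k=(\omega,b,m)$ and every $y\in Z$, there is a flow with span $\omega$ and density $1/2$. Using the number $k$ of its class, we say that this flow \emph{visits} the junctions $(\ell,\,y+\ell\cdot(k,k^2))$. Each junction is visited by exactly one flow of each class.

\emph{Links.} First give every flow a private chain of \emph{hubs}, one before each stage of each round and one at the end. The first hub is its source and the last is its destination. For every possible answer in a stage, a directed path, called a \emph{track}, joins the two hubs of that stage. A track has $2L+1$ links. Its even-numbered links are its \emph{gates}, one for each layer of the stage.

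Now choose, independently at every junction, a uniformly random group for its stage. Each pair in the group specifies one flow visiting the junction and one track of that flow. Merge the gates of these tracks in this layer into a single link, identifying their tails and identifying their heads.

The network is acyclic, since all links respect the order of the layers. The numbers $F$, $Q$, $\rho$, $L$, $\Lambda$ and $|Z|$ are all $2^{O(hu\log u)}$. So are the size and the construction time.

\subsection{Hardness Results}

\begin{lemma}
\label{lm:canon}
Every path from the source of a flow to its destination consists of one track of that flow in each stage.
\end{lemma}

\begin{proof}
The path has one gate in each layer. Between layers $\ell$ and $\ell+1$ it uses private links of a single flow, of some class $k_\ell$. Its junction coordinate therefore changes by $(k_\ell,k_\ell^2)$. Let $k$ be the class of the given flow. The first and last junctions of the path are visited by this flow, so
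\[
\sum_{\ell<\Lambda}(k_\ell,k_\ell^2)=(\Lambda-1)(k,k^2)\quad\text{in }Z .
\]
All coordinates are smaller than $\Lambda F^2$, so the equation holds over the integers. It gives $\sum_\ell(k_\ell-k)^2=0$.

Only one flow of class $k$ visits a junction, so all private links of the path belong to the given flow. A merged gate contains at most one gate of that flow. Hence the path can change tracks only at hubs.
\end{proof}

\begin{lemma}
\label{lm:dyes}
If the formula is satisfiable, the instance is circuit-feasible for every choice of groups.
\end{lemma}

\begin{proof}
Let all flows answer according to fixed perfect labelings $x$ and $x'$ of the two games. A flow of level $j$ transmits at rate $1$ in those atoms of its span whose $j$th test marks no pair $(g,x(g))$. These atoms form half of the span.

Only merged gates could be shared. The answers of a perfect labeling have equal projections. So at most one flow uses a merged gate of stage $*$, and at most one flow of each level uses a merged gate of stage $\beta$. In the latter case, let $t$ be the atom of the group. The flow of level $j$ has an answer marked by $\tau_j$. It is therefore silent on all atoms that begin with $\tau_1,\dots,\tau_j$. These atoms cover the spans of all flows of levels greater than $j$ on this gate.
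\end{proof}

For the converse we summarize what a schedule does in one round. For numbers $s_f(t)$ indexed by flows and atoms, let $\langle s\rangle$ be the mean of $s_f(t)$ when $j$ and $t$ are uniform and $f$ is a uniform flow with span $\omega_j(t)$.

\begin{definition}
A \emph{plan} for a round gives each flow $f$ an answer in each stage and a rate $s_f(t)$ in each atom. Rates are multiples of $1/32$ in $[0,c]$, vanish outside the span, and satisfy $\langle s\rangle\ge7/16$.

A group is \emph{realized} at a junction if the visiting flows of its classes give the answers that it lists. A junction is \emph{dangerous} if the flows of some realized group have total rate at least $c$ in some atom. Otherwise it is \emph{safe}.
\end{definition}

These notions do not depend on the random groups.

\begin{lemma}
\label{lm:danger}
If the formula is unsatisfiable, every plan has a stage in which at least a $1/(hu)$ fraction of the junctions is dangerous.
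\end{lemma}

\begin{proof}
Suppose not. Write $s=s^++s^-$, where $s^+$ retains the rates above $u$ and $s^-$ retains the others.

\emph{Step 1: high rates carry little data.} Fix a safe junction of stage $*$, a window $\omega$, an element $b\in U$ and an atom $t$ of $\omega$. Let $f_m$ be the visiting flow of class $(\omega,b,m)$. The answers of the flows $f_m$ form a labeling of the second game.

Choose $v'$ uniformly, and draw $k=2hu$ independent uniform questions $m\in\Gamma'(v')$. Keep a draw if $s_{f_m}(t)>u$ and its projection differs from those of all other draws. Any set of at most $h$ kept draws is a realized group. A set of $h$ of them would have total rate above $hu>c$. So fewer than $h$ are kept, and their total rate is less than $c$.

By Lemma~\ref{lm:game}(b), a draw shares its projection with another with probability at most $k\varepsilon'$. Taking expectations gives $k(\E_m s^+_{f_m}(t)-ck\varepsilon')\le c$. Hence
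\[
\E_m s^+_{f_m}(t)\le c/k+ck\varepsilon'=1/16 .
\]
At a dangerous junction this mean is at most $c$. A uniform junction is visited by a uniform flow of each class. Averaging therefore gives $\langle s^+\rangle\le1/16+c/(hu)=1/8$, and so $\langle s^-\rangle\ge5/16$.

\emph{Step 2: low rates accumulate.} Choose uniformly a stage $\beta\in U$, a junction of that stage and an atom $t$. For each level $j$, choose a uniform $m_j\in U'$ and draw $u$ independent uniform questions $g\in\Gamma(v_j)$. A draw selects the visiting flow $f$ of class $(\omega_j(t),g-\beta,m_j)$, which answers $g$ in this stage. Keep the draw if its answer is marked by $\tau_j$ and its projection differs from those of the other draws of level $j$. The kept draws form a realized group. Let $X$ be the sum of their values $s_f^-(t)$.

Consider one draw of level $j$. Given $t$ and $g$, the flow $f$ is uniform among the flows with span $\omega_j(t)$, because $\beta$, $m_j$ and the junction are uniform. Consequently, given $f$, the tests $\tau_j,\dots,\tau_h$ are uniform and $g$ is uniform in $\Gamma(v_j)$. The answers of $f$ over all stages $\beta$ form a labeling $x_f$. Apply Lemma~\ref{lm:test} to $x_f$ and to the mean of $s_f^-$ given $\tau_j$. This yields
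\[
\E\bigl[s_f^-(t)\mathbf{1}_{\mathrm{marked}}\bigr]\ge\tfrac12\bigl(\E s_f^-(t)-u\sqrt\varepsilon\bigr).
\]

Next, fix the junction, $\omega_j(t)$ and $m_j$. The visiting flows with this window and this $m_j$ define one labeling, which does not depend on $v_j$. By Lemma~\ref{lm:game}(b), the draw shares its projection with another with probability at most $u\varepsilon$. This costs at most $u^2\varepsilon$ in expectation. Summing over all $hu$ draws,
\[
\E X\ge hu\Bigl(\tfrac12\bigl(\tfrac5{16}-\tfrac1{32}\bigr)-\tfrac1{1024}\Bigr)\ge\tfrac{hu}{8}=2c .
\]

On the other hand, $X<c$ at safe junctions, and $X\le hu^2$ always. So $\E X\le c+u$. This is a contradiction, since $c>u$ for $h>16$.
\end{proof}

\begin{lemma}
\label{lm:dno}
If the formula is unsatisfiable, then with probability at least $9/10$ every schedule has congestion at least $c$.
\end{lemma}

\begin{proof}
There are $F|Z|$ flows, so a round has at most $\exp(FH|Z|)$ plans. By Lemma~\ref{lm:danger}, each plan has at least $L|Z|/(hu)$ dangerous junctions. Each of them independently chooses a group that witnesses its danger with probability at least $1/Q$. The probability that none does is at most $\exp(-(FH+2)|Z|)$. Hence, except with probability $\rho\exp(-2|Z|)\le1/10$, every plan of every round has a witnessing group that was chosen.

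Assume this event, and suppose that a schedule has congestion less than $c$. By Lemma~\ref{lm:canon}, its paths define answers. For a round $R$, let $s_f^R(t)$ be the least average rate of $f$ during atom $t$ on any link of its path in $R$.

By Lemma~\ref{lm:buf}(b), the integral of $s_f^R$ is at least $w_f$ minus the sum of $\buf_R$ over the right ends of all atoms. By Lemma~\ref{lm:buf}(a), the mean of this loss over the $\rho$ rounds is at most $|\T|^hw_f/\rho=w_f/16$. So some round has $\langle s^R\rangle\ge15/32$.

Rounding these rates down to multiples of $1/32$ gives a plan. The merged gate of its chosen witnessing group has average load at least $c$ in some atom, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:dir}
There is a constant $\gamma>0$ for which the following holds under randomized ETH. No randomized polynomial-time algorithm, on every sufficiently large circuit-feasible instance with a directed acyclic network, outputs with probability at least $2/3$ a schedule of congestion at most
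\[
\gamma\log N/\log\log\log N .
\]
\end{theorem}

\begin{proof}
The size and time of the reduction are at most some $N_0$ with $\log N_0=\Theta(hu\log u)=o(\nu)$. We have $\log\log\log N_0=\Theta(\log\log\nu)=\Theta(\log u)$. Thus $c=\Theta(\log N_0/\log\log\log N_0)$.

For small $\gamma$, run the algorithm and accept if it outputs a schedule of congestion less than $c$. By Lemmas~\ref{lm:dyes} and~\ref{lm:dno}, a satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $1/10$. The running time is $2^{o(\nu)}$.
\end{proof}

\subsection{Consequences for Energy}

The difficulty persists when feasibility is trivial and only energy is at stake.

\begin{corollary}
\label{cor:energy}
Fix $\sigma$, $\mu$, $\alpha$ and $\eta>0$. Theorems~\ref{thm:undir} and~\ref{thm:dir} remain true, with a smaller $\gamma$, for algorithms that receive a feasible circuit schedule with the input, provided that their output must also have energy at most $N^{1-\eta}$ times that of the best feasible circuit schedule. The same holds with any fixed polynomial in $n$ and $\lambda$ in place of $N^{1-\eta}$.
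\end{corollary}

\begin{proof}
In either reduction, choose the size bound $N_0$ to be at least $2|\T|^h$. Then $n,\lambda\le N_0$, and all flows have size at least $1/N_0$. For a constant $k$, add to each flow a private \emph{bypass} of $N_0^k$ links from its source to its destination. The network remains series-parallel or acyclic, respectively, and $N\le3N_0^{k+1}$. Sending every flow along its bypass at rate $1/2$ is a feasible circuit schedule.

If the formula is satisfiable, the optimal energy is at most $(\sigma+\mu)N_0$. By Jensen's inequality, a schedule that uses any bypass has energy at least $\mu N_0^{k-\alpha}$. For large $k$ the quotient exceeds the permitted ratio. So the algorithm must return a schedule of the original instance. Since $\log N=O(k\log N_0)$, the earlier proofs apply after dividing $\gamma$ by $O(k)$.
\end{proof}

In particular, unless P$=$NP, no deterministic polynomial-time algorithm respects the capacities and has an energy ratio polynomial in $n$ and $\lambda$. This holds even when all flows have the same density.

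\section{A Matching Algorithm}
\label{sec:alg}

Example~\ref{ex:avr} shows that constant rates can lose a factor $\ln n$. We instead enumerate rate functions on $O(\log N)$ cells per span. This lowers the fractional load to $O(\log N/\log\log N)$. The Chernoff bound at this mean gives the triple logarithm.

\subsection{The Algorithm}

Let $B=\lceil\log N\rceil$. The \emph{level} of flow $i$ is the integer $\ell$ with $2B^\ell\le|S_i|<2B^{\ell+1}$. A \emph{cell} of level $\ell$ is an interval $[kB^\ell,(k+1)B^\ell)$ with $k\in\mathbb{Z}$. The cells of a flow are the cells of its level that lie inside its span. There is at least one, and there are fewer than $2B$.

The \emph{usable part} of a cell of level $\ell$ is what remains after deleting all spans of length at most $B^\ell/(2n)$. It is at least half of the cell.

\begin{definition}
Split $w_i$ into $2B$ equal pieces and distribute them among the cells of flow $i$. Send the data of each cell at a constant rate over its usable part. The resulting rate function is a \emph{template} if it never exceeds $8$. A template $s'$ \emph{lags} $s$ if $\int_{T_0}^ts'\le\int_{T_0}^ts$ for all $t$.
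\end{definition}

A flow has at most $2^{4B}=O(N^4)$ templates. All templates are constant between $O(nB)$ common breakpoints.

For flow $i$, build a digraph $\mathcal{H}_i$ whose nodes are pairs $(v,s)$ of a network node and a template. If link $e$ can be used from $v$ to $v'$, add an arc $(v,s)\to(v',s)$ labeled $(e,s)$. In the buffered version, also add $(v,s)\to(v,s')$ whenever $s'$ lags $s$.

Consider unit flows in $\mathcal{H}_i$ from the set of copies of the source to the set of copies of the destination. Let $y_{i,e,s}$ be the flow on arcs labeled $(e,s)$, and put $z_e(t)=\sum_{i,s}y_{i,e,s}\,s(t)$. Program $(P)$ minimizes
\begin{align*}
\Psi={}&\mu\sum_e\int z_e^\alpha+\mu\sum_{i,e,s}y_{i,e,s}\int s^\alpha\\
&+\frac{\sigma(T_1-T_0)}{n}\sum_{i,e,s}y_{i,e,s}
\end{align*}
over these unit flows, subject to
\[
z_e(t)\le\bar z:=6(2+\log_B4n)\quad\text{for all }e,t .
\]
This is a convex program with polynomially many variables and linear constraints. The ellipsoid method solves it within a factor $2$ in polynomial time.

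\begin{algorithm}[t]
\caption{\textbf{Template-Rounding}}
\begin{algorithmic}[1]
\STATE List the templates and solve $(P)$ within a factor $2$.
\FOR{each flow $i$, independently}
\STATE Decompose its unit flow into paths of $\mathcal{H}_i$, and sample one path by its weight.
\STATE Project the path to $\mathcal{G}$ and delete closed subwalks.
\STATE On each remaining link, use the template in its label.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lagging is transitive, so \textbf{Template-Rounding} outputs a valid schedule. In the unbuffered version, each flow keeps one template on its whole path.

\subsection{Performance Analysis}

We use two classical inequalities. The first is the Hardy--Littlewood inequality~\cite{Stein}. If $\psi\ge0$ and $\psi^*(t)$ is the supremum of the averages of $\psi$ over intervals containing $t$, then $\|\psi^*\|_p\le C_p\|\psi\|_p$ for $p>1$. The second is Rosenthal's inequality~\cite{Ros}. Independent variables $X_i\ge0$ satisfy
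\[
\E\Bigl(\sum_iX_i\Bigr)^\alpha\le C'_\alpha\Bigl(\Bigl(\sum_i\E X_i\Bigr)^\alpha+\sum_i\E X_i^\alpha\Bigr).
\]
Constants in the energy bounds below depend only on $\alpha$.

\begin{lemma}
\label{lm:relax}
If there is a feasible buffered or unbuffered schedule of energy $\Phi$, then the corresponding version of $(P)$ has a solution with $\Psi=O(\Phi)$.
\end{lemma}

\begin{proof}
We turn the schedule into a random path of each $\mathcal{H}_i$ and take expectations. Partition $S_i$ into \emph{blocks}, one for each cell, by attaching the leftover at each end of $S_i$ to the adjacent cell. Choose $\theta_i\in(0,1)$ uniformly. On $e\in\mathcal{P}_i$, find the first time at which $A_{i,e}$ reaches $(k-\theta_i)w_i/(2B)$. Put piece $k$ in the cell whose block contains this time, for $k=1,\dots,2B$. Call the resulting rate function $\tilde s_{i,e}$.

Along the path, no piece moves to an earlier cell. So each function lags the preceding one. They are all equal if the schedule is unbuffered.

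In expectation, a cell receives exactly the amount sent in its block. It never receives more than this amount plus one piece. For a flow of level $\ell$, a piece has size at most $D_iB^\ell$. Let $W_\ell\psi(t)$ be the average of $\psi$ over the level-$\ell$ cell containing $t$ and its two neighbors. A block lies within these three cells, so on $S_i$,
\begin{equation}
\label{eq:temp}
\E\tilde s_{i,e}\le6W_\ell s_{i,e},\qquad \tilde s_{i,e}\le6W_\ell s_{i,e}+2D_i .
\end{equation}
Feasibility gives $s_{i,e}\le1$ and $D_i\le1$. Hence $\tilde s_{i,e}\le8$, and $\tilde s_{i,e}$ is a template.

\emph{The load constraint.} Let $x_{e,\ell}$ be the load on $e$ from flows of level $\ell$. By~\eqref{eq:temp}, this level contributes at most $6W_\ell x_{e,\ell}\le6$ to $z_e$. Fix $t$, and let $\ell_0$ be the lowest level of a flow whose span contains $t$. Level $\ell$ contributes at $t$ only if $t$ is usable at that level. This requires $2B^{\ell_0+1}>B^\ell/(2n)$. So at most $2+\log_B4n$ levels contribute, and $z_e(t)\le\bar z$.

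\emph{The objective.} The operator $W_\ell$ has a symmetric kernel, and $W_\ell\psi\le\psi^*$. Take $\psi=z_e^{\alpha-1}$. The inequalities of H\"older and Hardy--Littlewood give
\begin{align*}
\|z_e\|_\alpha^\alpha&\le6\sum_\ell\int x_{e,\ell}\,W_\ell\psi\le6\int x_e\psi^*\\
&=O(1)\,\|x_e\|_\alpha\|z_e\|_\alpha^{\alpha-1}.
\end{align*}
Thus the first term of $\Psi$ is $O(\Phi)$. By~\eqref{eq:temp} and Jensen's inequality, $\|\tilde s_{i,e}\|_\alpha\le8\|s_{i,e}\|_\alpha$. Since $\sum_is_{i,e}^\alpha\le x_e^\alpha$, the second term is at most $8^\alpha\Phi$. The third is at most $\Phi$, because $\sum_i|\mathcal{P}_i|\le n|\mathcal{E}_a|$.
\end{proof}

\begin{theorem}
\label{thm:alg}
Consider either buffered or unbuffered schedules, on a directed or undirected network. Suppose that a feasible schedule exists, and let $\Phi_{opt}$ be the optimal feasible energy. \textbf{Template-Rounding} runs in polynomial time. With probability at least $2/3$, it outputs a schedule of the same class that has congestion $O(\log N/\log\log\log N)$ and energy $O(n\Phi_{opt})$. If $\sigma=0$, the energy bound is $O(\Phi_{opt})$.
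\end{theorem}

\begin{proof}
Fix $e$ and $t$, and let $X_i$ be the output rate of flow $i$ on $e$ at time $t$. The $X_i$ are independent and lie in $[0,8]$. They satisfy $\sum_i\E X_i\le z_e(t)$ and $\E X_i^\alpha\le\sum_sy_{i,e,s}\,s(t)^\alpha$.

The congestion never exceeds $8n$, so we may assume that $N$ is large. Let $k=48\log N/\log\log\log N$. Since $\bar z=O(\log N/\log\log N)$, the Chernoff bound gives
\[
\Pr\Bigl[\sum_iX_i\ge k\Bigr]\le\Bigl(\frac{\mathrm{e}\bar z}{k}\Bigr)^{k/8}\le(\log\log N)^{-k/16}=N^{-3}.
\]
There are $O(N^2\log N)$ pairs of a link and an interval between consecutive breakpoints. So the congestion is below $k$ with probability $1-o(1)$.

By Rosenthal's inequality, the expected rate-dependent energy is $O(\Psi)$. The expected number of used links is at most $\sum_{i,e,s}y_{i,e,s}$, so the expected idle energy is at most $n\Psi$. Lemma~\ref{lm:relax} and Markov's inequality give the energy bounds with probability at least $3/4$.
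\end{proof}

\section{Related Work}
\label{sec:rel}

\subsection{Energy-Efficient Scheduling and Routing}

The problem comes from Wang et al.~\cite{Wang}. Their algorithm combines the average-rate rule of Yao et al.~\cite{YDS} with the rounding of Andrews et al.~\cite{AFZZ}. For static demands without capacities, Bampis et al.~\cite{Bampis} and Makarychev and Sviridenko~\cite{MS} obtained constant ratios when there is no idle power. Andrews et al.~\cite{AAZ} obtained a polylogarithmic ratio with idle power in undirected networks. Our algorithm follows this line of convex relaxation and independent rounding~\cite{RT}. The second term of $\Psi$ is a device of Azar and Epstein~\cite{AE}. The new ingredient is the polynomial family of templates, which controls peak load and energy together.

\subsection{Congestion and Deadlines}

The closest lower bounds are for static demands. Chuzhoy et al.~\cite{CGKT} proved $\Omega(\log N/\log\log N)$ in directed networks, and Andrews and Zhang~\cite{AZ} proved $(\log\log N)^{1-\epsilon}$ for every $\epsilon>0$ in undirected ones. Both assume that NP lacks certain randomized quasi-polynomial algorithms, which follows from randomized ETH. Jahanjou et al.~\cite{JKR} gave an $O(\log N/\log\log N)$-approximation for single-path flows with variable rates. Their objective is weighted completion time, which allows transmissions to be postponed. Ahani et al.~\cite{Ahani} proved NP-hardness for flows with deadlines and discrete capacity allocation.

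Our reductions borrow several ideas. The symmetric coloring game is from~\cite{FHKS}. Splitting projections by random functions follows the set cover reductions of~\cite{LY,Feige}. The recursion in Section~\ref{sec:undir} lays out over time the adversary for online load balancing of Azar et al.~\cite{ANR}, on a variant of the diamond graphs of~\cite{IW}. Chuzhoy and Naor~\cite{CN} also amplified load by nesting intervals, obtaining $\Omega(\log\log N)$ hardness for machine minimization. Forcing paths by additive labels, together with random merging of links, comes from~\cite{CK,CGKT}.

What we add is the use of time slots as tests of a single path, which lets many congestion gadgets be stacked while the instance stays feasible. We also add the second game, which limits rates and so keeps each gadget small.

\section{Conclusions}
\label{sec:conc}

Under randomized ETH, deadline-constrained flows on shared directed links need a capacity excess of $\Theta(\log N/\log\log\log N)$ in polynomial time, with or without buffers. With a large enough constant in this bound, and without idle power, energy can be approximated within a constant. Every fixed polynomial ratio in $n$ and $\lambda$ is excluded once the constant is small enough.

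Two questions remain. In undirected networks our bounds leave a gap between $\log N/(\log\log N)^2$ and $\log N/\log\log\log N$. For outputs restricted to exclusive circuits, our lower bounds apply, but we have no matching algorithm.

\end{document}
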